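\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ot}{\widetilde{O}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Faster algorithms for the gas station problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gas station problem asks for the cheapest journey between two of $n$ stations, for a car with a bounded tank which may stop for fuel at most $\Delta$ times. Papadopoulos and Christofides solved it in $O(\Delta n^2+n^2\log n)$ steps.

We show that the dependence on $\Delta$ can be made sublinear. If the distances form a symmetric metric, and the prices, the distances and the capacity are real numbers in $[1,C]$, where $C\ge2$, then the problem can be solved deterministically in $\Delta^{1-\delta}n^2(\log C)^2(\log n)^{O(1)}$ steps, for a small absolute constant $\delta>0$. We also give a simple algorithm which needs no bound on the numbers and takes $O(\Delta n^2)$ steps.
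\end{abstract}

\maketitle

\section{Introduction}

When the price of fuel varies from place to place, the shortest route need not be the cheapest one. A driver has to decide where to go, where to stop and how much to buy, and the size of the tank ties these decisions together. Khuller, Malekian and Mestre~\cite{KMM} modelled this by the `gas station problem'.

An instance consists of a complete graph on a set $V$ of $n$ stations, two stations $s\ne t$, a price $c(v)\ge0$ for each station, a tank capacity $U$ and a positive integer $\Delta$. Driving between distinct stations $u$ and $v$ uses $d(u,v)=d(v,u)>0$ units of fuel, and we put $d(v,v)=0$. We look for the cheapest journey from $s$ to $t$ in which fuel is bought at most $\Delta$ times.

As in~\cite{PC}, we assume throughout that $d$ satisfies the triangle inequality and that the tank is initially empty, the purchase at $s$ counting as a stop. An arithmetic operation or comparison on real numbers is one step. The notation $\Ot$ hides a fixed power of $\log n$.

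The algorithm of~\cite{KMM} takes $O(\Delta n^2\log n)$ steps, and Papadopoulos and Christofides~\cite{PC} reduced this to $O(\Delta n^2+n^2\log n)$. For very large $\Delta$ it is better to solve the problem for all pairs. Lin~\cite{Lin} did so in $O(n^3\log\Delta)$ steps, and Dorfman, Kaplan, Tarjan, Thorup and Zwick~\cite{DKTTZ} reduced it to $O(\log\Delta)$ min-plus products of matrices of order $O(n)$. Alman and Vassilevska Williams~\cite{AV} recently showed that such a product can be computed in $O(n^{3-\eta})$ steps for some $\eta>0$. Deterministic algorithms for real entries followed in~\cite{CIMY} and~\cite{BZ}, the latter with $\eta\approx0.007$. The resulting bound $\Ot(n^{3-\eta})$ for the gas station problem improves on~\cite{PC} only when $\Delta>n^{1-\eta}$. For smaller $\Delta$, as far as we know, the bound of~\cite{PC} has remained the best one.

We first remove the term $n^2\log n$. This is an improvement when $\Delta=o(\log n)$.

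\begin{theorem}\label{Simple}
The gas station problem with $n$ stations and $\Delta$ stops can be solved deterministically in $O(\Delta n^2)$ steps.
\end{theorem}

Our main result lowers the leading term.

\begin{theorem}\label{Main}
Let $\delta=1/120000$. Suppose that the prices, the distances between distinct stations and the capacity are real numbers in $[1,C]$, where $C\ge2$. Then the gas station problem with $n$ stations and $\Delta$ stops can be solved deterministically in
\[ \Ot\bigl(\Delta^{1-\delta}n^2\log^2C\bigr) \]
steps.
\end{theorem}

If $\log C$ is at most a power of $\log n$, the bound is $\Ot(\Delta^{1-\delta}n^2)$. For every fixed $\alpha>0$ it is then polynomially smaller than all the bounds above in the whole range $n^\alpha\le\Delta\le n^{1-\eta}$. For $\Delta$ very close to $n$ the all-pairs method is still the faster one. We stress that the proof of Theorem~\ref{Main} uses the symmetry of $d$, and that the algorithm is not meant to be practical.

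For comparison, Kociumaka and Polak~\cite{KP} showed that a polynomial improvement on the Bellman--Ford algorithm for shortest paths with a bounded number of edges would give a truly subcubic min-plus product. So it is natural that we rely on~\cite{AV} and its successors. There are however two obstacles to using them. The first is that each of the $\Delta$ steps of the usual dynamic programme depends on the previous one, while a matrix product needs many vectors at once. The second is that a step is not a product with a known matrix: the cost of going from a full tank to an empty one is itself a minimum over an intermediate station, and we have no time to compute all these minima.

Theorem~\ref{Simple} is proved in Section~\ref{SecSimple}. Section~\ref{SecMain} deals with the first obstacle and deduces Theorem~\ref{Main} from Lemma~\ref{Batch}. That lemma deals with the second obstacle and is proved in Section~\ref{SecBatch}.

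\section{Proof of Theorem~\ref{Simple}}\label{SecSimple}

Write $z^+=\max\{z,0\}$. We define a weighted directed multigraph $H$ with three nodes for each station $v$: the {\bf empty node} $v^0$, the {\bf full node} $v^1$ and the {\bf half node} $v^*$. Its arcs are the following.
\begin{itemize}
\item[(a)] A {\bf filling arc} $v^0\to v^1$ of weight $c(v)U$.
\item[(b)] Arcs $v^0\to u^0$ and $u^1\to v^1$, both of weight $c(v)d(u,v)$, whenever $0<d(u,v)\le U$.
\item[(c)] An arc $w^1\to u^0$ of weight $c(v)\bigl(d(w,v)+d(v,u)-U\bigr)^+$ whenever $d(w,v)\le U$ and $d(v,u)\le U$. We call it an arc {\bf via} $v$. The three stations need not be distinct.
\item[(d)] An arc $w^1\to v^*$ of weight $h(w,v)=c(v)\bigl(d(w,v)-U/2\bigr)^+$ whenever $d(w,v)\le U$.
\end{itemize}
We never list all the arcs of type (c). No arc leaves a half node; these nodes will only serve in Section~\ref{SecMain} to decide which intermediate stations are worth trying. Without them, $H$ is essentially the auxiliary graph of~\cite{DKTTZ}.

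For an integer $j$ and a node $p$, let $f_j(p)$ be the least weight of a walk from $s^0$ to $p$ with at most $j$ arcs. It is $\infty$ if there is no such walk, and in particular if $j<0$. The next lemma restates the refuelling rule of~\cite{KMM}, which is also the basis of~\cite{PC}.

\begin{lemma}\label{Walks}
The least cost of a journey from $s$ to $t$ with at most $\Delta$ stops is $f_\Delta(t^0)$.
\end{lemma}

\begin{proof}
Each arc of type (a), (b) or (c) describes a single purchase at the station $v$. Given a walk from $s^0$ to $t^0$, we make these purchases, buying less whenever the tank would overflow. The car never runs out of fuel, and its tank is full at every full node. The cost is at most the weight of the walk.

Conversely, take a cheapest journey with as few stops as possible. Let its stops be $v_1=s,v_2,\ldots,v_m$, and put $v_{m+1}=t$ and $d_i=d(v_i,v_{i+1})$. By the triangle inequality we may drive directly from each stop to the next, and by minimality all $d_i$ are positive. Let $z_i$ be the amount of fuel on leaving $v_i$. The cost is linear in the $z_i$, and the constraints are that $d_i\le z_i\le U$ and that all purchases are non-negative. Choose an optimal vertex of this polytope. By the minimality of $m$, no purchase vanishes at any optimal point. Hence $z_i\in\{d_i,U\}$ for every $i$. For the same reason we can lower $z_m$ to $d_m$.

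Put $p_0=s^0$. For $i\ge1$ put $p_i=v_{i+1}^0$ if $z_i=d_i$, and $p_i=v_i^1$ otherwise. In each of the four possible cases, $H$ has an arc $p_{i-1}\to p_i$ whose weight is the amount paid at $v_i$. As $p_m=t^0$, we are done.
\end{proof}

Since the weights are non-negative, we may assume from now on that $\Delta\le2n$.

Let $x$ assign a value in $\mathbb R\cup\{\infty\}$ to each node. To {\bf relax} $x$ in a subgraph of $H$ means to compute, for every node $q$ of the subgraph, the minimum of $x(p)+\omega$ over its arcs $p\to q$, where $\omega$ is the weight of the arc. When the minimum is finite we also ask for an arc attaining it.

For a set $X$ of nodes, let $H_X$ be the subgraph induced by $X$, except that an arc $w^1\to u^0$ via $v$ is kept only if $v^*\in X$ or $v=w$.

\begin{lemma}\label{OneStep}
Any $x$ can be relaxed in $H_X$ in $O(|X|^2)$ steps.
\end{lemma}

\begin{proof}
There are $O(|X|^2)$ arcs of types (a), (b) and (d), so only type (c) needs attention. For every $u^0\in X$ compute
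\begin{equation}\label{mu}
\mu(u)=\min\{x(w^1): w^1\in X,\ d(w,u)\le U\}.
\end{equation}
This is the contribution of the arcs $w^1\to u^0$ via $w$, which have weight zero. An arc from $w^1$ to $u^0$ can contribute less only if $x(w^1)<\mu(u)$. In that case $d(w,u)>U$, and so
\begin{equation}\label{legal}
x(w^1)<\mu(u)\quad\Longrightarrow\quad d(w,v)+d(v,u)>U\ \text{ for every } v.
\end{equation}
Thus, for all the arcs which still matter, the positive part in (c) can be dropped.

Give $w^1$ the key $x(w^1)$ and $u^0$ the key $\mu(u)$. Sort these nodes by key, putting empty nodes before full ones in case of a tie, and go through them in this order. For each $v^*\in X$ maintain the minimum $m_v$ of $x(w^1)-c(v)(U-d(w,v))$ over the full nodes seen so far with $d(w,v)\le U$. On reaching $u^0$, output the least of $\mu(u)$ and the numbers $m_v+c(v)d(v,u)$ with $d(v,u)\le U$. At that moment the full nodes seen are exactly those with $x(w^1)<\mu(u)$, so the output is correct. Each node takes $O(|X|)$ steps.
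\end{proof}

If $X$ contains all nodes then $H_X=H$. Hence $f_j$ can be computed from $f_{j-1}$ in $O(n^2)$ steps, and the minimising arcs give an optimal walk. Together with Lemma~\ref{Walks}, this proves Theorem~\ref{Simple}.

\section{Proof of Theorem~\ref{Main}}\label{SecMain}

By Theorem~\ref{Simple} we may assume that $\Delta$ exceeds a large constant. We will use the following lemma, in which all the functions are known in advance.

\begin{lemma}\label{Batch}
Any $\Delta\le2n$ given functions can be relaxed in $H$, deterministically, in a total of $\Ot(\Delta^{1-4\delta}n^2)$ steps.
\end{lemma}

Put $K=\Delta^\delta$ and $r=n/K$, and let $k$ be the least power of two with $k\ge K^2$. In this section $\ell$ always ranges over the powers of two in $[k,\Delta]$, and $\tau$ over the powers of two in $[1,\Delta C^2]$. Every arc has weight at most $C^2$, so every finite $f_j(p)$ with $j\le\Delta$ is at most $\Delta C^2$.

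One application of Lemma~\ref{Batch} makes one arc of progress along all optimal walks at once. To make longer progress we will find sets of at most $r$ nodes which contain long stretches of these walks, and apply Lemma~\ref{OneStep} inside them. We need two preparations.

The first is a search in which weight and number of arcs are combined into one length, as is usual for constrained shortest paths~\cite{HZ}. For a station $v$, the {\bf list} of $v$ has a full entry $w^1$ at {\bf position} $\pi_v(w^1)=U-d(w,v)$ whenever $d(w,v)\le U$, and an empty entry $u^0$ at position $\pi_v(u^0)=d(v,u)$ whenever $d(v,u)\le U$. It is sorted by position, with ties broken arbitrarily. (It is a merge of two copies of the local edge ordering of~\cite{PC}, one of them reversed.) The arc $w^1\to u^0$ via $v$ has weight
\begin{equation}\label{weight}
c(v)\bigl(\pi_v(u^0)-\pi_v(w^1)\bigr)^+ .
\end{equation}

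\begin{lemma}\label{Toll}
Suppose that a toll $\lambda\ge0$ is added to the weight of every arc of $H$. Then the distances from a given set of nodes can be computed in $\Ot(n^2)$ steps.
\end{lemma}

\begin{proof}
Create a new node for each entry of each list. Join consecutive entries in the list of $v$ by a forward arc, of length $c(v)$ times the difference of their positions, and by a backward arc of length zero. Add an arc of length $\lambda$ from each full node to each of its entries, and an arc of length zero from each empty entry to its node. By~\eqref{weight}, these $O(n^2)$ arcs can replace all arcs of type (c). Now use Dijkstra's algorithm.
\end{proof}

The second preparation collects the consequences of the symmetry of $d$.

\begin{lemma}\label{Mirror}
The graph $H$ has the following properties.
\begin{itemize}
\item[(i)] Reversing a walk without half nodes, and exchanging $v^0$ with $v^1$ for all $v$, gives a walk with the same weight and the same number of arcs. We call it the {\bf mirror image}.
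\item[(ii)] If $d(z,v)\le U$, then $f_j(z^0)\le f_j(v^*)+h(z,v)$ for every $j$.
\item[(iii)] The weight of the arc $w^1\to u^0$ via $v$ is at least $\min\{h(w,v),h(u,v)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
A filling arc is its own mirror image, the two arcs in (b) are mirror images of each other, and so are the arcs $w^1\to u^0$ and $u^1\to w^0$ via $v$. This gives (i). For (ii), replace the last arc $w^1\to v^*$ of a walk by the arc $w^1\to z^0$ via $v$, whose weight is at most $h(w,v)+h(z,v)$. In (iii), if both distances exceed $U/2$ then the weight equals $h(w,v)+h(u,v)$, and otherwise the minimum is zero.
\end{proof}

We now describe the algorithm. It keeps a table of upper bounds $g_j(p)\ge f_j(p)$ for $0\le j\le\Delta$. Initially $g_j(s^0)=0$ and all other values are $\infty$. For $j<0$ we put $g_j(p)=\infty$. The pair $(j,p)$ is {\bf right} if $g_j(p)=f_j(p)$ and {\bf wrong} otherwise. Values only decrease, so a right pair stays right.

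In a {\bf round} we relax $g_0,\ldots,g_{\Delta-1}$ by Lemma~\ref{Batch}, lower each $g_j$ to the result for $g_{j-1}$ wherever that is smaller, and finally replace $g_j(p)$ by $\min_{i\le j}g_i(p)$. A round takes $\Ot(\Delta n^2/K^4)$ steps. Initially, and after every round, $g_j(p)$ is non-increasing in $j$.

The algorithm repeats the following {\bf phase}.
\begin{itemize}
\item[Step 1:] Perform a round. If nothing changes, stop. Otherwise let $\theta(j)$ be the least new value among the entries $g_i(p)$ with $i\le j$ which have changed, or $\infty$ if there are none.
\item[Step 2:] For every $\ell$, every $\tau$ and every multiple $j$ of $\ell$ with $1\le j\le\Delta$ and $\theta(j)<\infty$, put
\[ A=\{p: g_{j-20\ell}(p)\le\theta(j)-20\tau\}. \]
With toll $\tau/\ell$, compute the set $B$ of nodes at distance at most $15\tau$ from the set $\{p:g_j(p)\le\theta(j)+2\tau\}$. Put $X(\ell,\tau,j)=B\setminus A$, and keep this set if it has at most $r$ elements.
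\item[Step 3:] Three times, perform a local pass followed by a round. A {\bf local pass} treats each kept set $X=X(\ell,\tau,j)$ in turn as follows: for $i=j-\ell+1,\ldots,\min\{j+4\ell,\Delta\}$, in this order, relax $g_{i-1}$ in $H_X$ and lower $g_i$ accordingly.
\item[Step 4:] Perform $2k$ more rounds.
\end{itemize}

For the analysis, consider a pair $(i,p)$ which is wrong at the start of a phase. Choose a walk $s^0=p_0,p_1,\ldots,p_m=p$ of weight $f_i(p)$ with $m\le i$. By optimality, its first $e$ arcs have weight $y_e=f_e(p_e)$ for every $e\le m$. The pair $(m,p)$ is wrong too, because $g_m(p)\ge g_i(p)$. Let $a$ be least such that $(a,p_a)$ is wrong. Then $a\ge1$, and Step~1 makes $(a,p_a)$ right. We call the walk $p_a,\ldots,p_m$ a {\bf tail} of $(i,p)$, and keep this notation in the next two proofs.

\begin{lemma}\label{Theta}
The number $\theta(j)$ is the minimum of $f_i(p)$ over the pairs $(i,p)$ with $i\le j$ which are wrong at the start of the phase. The algorithm stops only when all pairs are right.
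\end{lemma}

\begin{proof}
An entry which changes was wrong, and its new value is still an upper bound. So $\theta(j)$ is at least the stated minimum. Conversely, if $(i,p)$ is wrong and $i\le j$, then Step~1 changes $g_a(p_a)$ to $y_a\le f_i(p)$, where $a\le j$.
\end{proof}

To measure progress, put
\[ R(j,y)=\{p:f_j(p)\le y\}\qquad\text{and}\qquad
\Phi(j,y)=\sum_{\ell,\tau}\ \sum_{e=-20}^{19}\bigl|R(j+e\ell,\,y+e\tau)\bigr| . \]
Every term is non-decreasing in $j$ and in $y$, and $0\le\Phi=\Ot(n\log C)$. The algorithm does not compute $\Phi$.

\begin{lemma}\label{Progress}
Let $\varphi$ be the minimum of $\Phi(i,f_i(p))$ over the pairs which are wrong at the start of a phase. Then each of these pairs with $\Phi(i,f_i(p))\le\varphi+r$ is right at the end of the phase.
\end{lemma}

\begin{proof}
Let $Q=p_a,\ldots,p_m$ be a tail of such a pair. It is enough to make $(m,p_m)$ right. If $m-a<2k$ then Step~4 does so, one arc per round. So assume that $m-a\ge2k$.

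Choose $\ell$ with $2\ell\le m-a<4\ell$, and let $j$ be the multiple of $\ell$ with $a\le j<a+\ell$. Then $j+\ell\le m$. Put $\theta=\theta(j)$, so that $\theta\le y_a$ by Lemma~\ref{Theta}. Every arc leaving an empty node or entering a full node has weight at least $1$. As $Q$ has an inner node, we get $y_m-y_a\ge1$. We can therefore choose $\tau$ with $\tau\le y_m-\theta<2\tau$. Thus $Q$ has fewer than $4\ell$ arcs and weight less than $2\tau$. With toll $\tau/\ell$ its length is less than $6\tau$. Let $A$, $B$ and $X$ be the sets of Step~2 for $(\ell,\tau,j)$.

We first show that $X$ is kept. By Lemma~\ref{Theta} and monotonicity,
\[ \varphi\le\Phi(j,\theta)\le\Phi(j+\ell,\theta+\tau)\le\Phi(m,y_m)\le\varphi+r. \]
In the difference $\Phi(j+\ell,\theta+\tau)-\Phi(j,\theta)$, the terms belonging to our $\ell$ and $\tau$ telescope and the others are non-negative. Hence
\begin{equation}\label{small}
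|R(j+20\ell,\theta+20\tau)|-|R(j-20\ell,\theta-20\tau)|\le r .
\end{equation}
By Lemma~\ref{Theta}, every pair $(e,q)$ with $e\le j$ and $f_e(q)<\theta$ is right, so $A=R(j-20\ell,\theta-20\tau)$. A walk of length at most $15\tau$, tolls included, has at most $15\ell$ arcs, so $B\subseteq R(j+15\ell,\theta+17\tau)$. Now~\eqref{small} gives $|X|\le r$.

Next we show that $X$ contains the nodes of $Q$. After Step~1 we have $g_j(p_a)\le y_a<\theta+2\tau$, so they lie in $B$. Moreover
\begin{equation}\label{high}
f_a(p_e)\ge f_e(p_e)=y_e\ge\theta\qquad\text{for } a\le e\le m .
\end{equation}
Since $j-20\ell\le a$, none of them lies in $A$.

Now consider an arc $w^1\to u^0$ of $Q$, via $v$, which comes after a filling arc $q_1^0\to q_1^1$ of $Q$ and before a filling arc $q_2^0\to q_2^1$ of $Q$. We claim that $v^*\in X$. Let $Q'$ be the mirror image of the portion of $Q$ from $q_1^1$ to $q_2^0$. It runs from $q_2^1$ to $q_1^0$, which are both on $Q$, and it passes through $u^1$ and $w^0$. By Lemma~\ref{Mirror}(iii) there is $z\in\{w,u\}$ with $h(z,v)<2\tau$. Each of $z^0$ and $z^1$ lies on $Q$ or on $Q'$.

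Following $Q$, and then $Q'$ if necessary, we get from $p_a$ to $z^1$ with length less than $12\tau$. The arc $z^1\to v^*$ adds less than $3\tau$. So $v^*\in B$.

Suppose that $v^*\in A$. Then $f_{j-20\ell}(z^0)\le\theta-18\tau$ by Lemma~\ref{Mirror}(ii). Either $z^0$ is on $Q$, or we can follow $Q'$ from $z^0$ to $q_1^0$. In both cases some node $p_e$ of $Q$ satisfies $f_{j-16\ell}(p_e)\le\theta-16\tau$. As $j-16\ell\le a$, this contradicts~\eqref{high}, and the claim follows.

A walk can pass from the empty nodes to the full nodes only by a filling arc. So there is a filling arc between any two arcs of type (c) of $Q$. By the claim, all arcs of $Q$ belong to $H_X$, except possibly the first and the last arc of type (c). If $(e,p_e)$ is right and the arcs of $Q$ from $p_e$ to $p_{e'}$ belong to $H_X$, then one local pass makes $(e',p_{e'})$ right. A round takes care of any single arc. Hence Step~3 makes $(m,p_m)$ right.
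\end{proof}

By Lemma~\ref{Progress}, as long as wrong pairs remain, $\varphi$ grows by more than $r$ in each phase. So there are $\Ot(K\log C)$ phases.

In one phase, the $O(k)$ rounds take $\Ot(\Delta n^2/K^2)$ steps. Step~2 applies Lemma~\ref{Toll} to $\Ot((\Delta/k)\log C)$ triples, which takes $\Ot(\Delta n^2\log C/K^2)$ steps. For fixed $\ell$ and $\tau$, a local pass applies Lemma~\ref{OneStep} $O(\Delta)$ times to sets of size at most $r$, so the local passes also take $\Ot(\Delta n^2\log C/K^2)$ steps. The total over all phases is
\[ \Ot\bigl(\Delta n^2\log^2C/K\bigr)=\Ot\bigl(\Delta^{1-\delta}n^2\log^2C\bigr). \]

To recover the journey, store with each value $g_j(q)$ the arc $p\to q$ which produced it. If $\omega$ is its weight then $g_j(q)\ge f_{j-1}(p)+\omega$. At the end $g=f$, so equality holds, and we can follow the stored arcs back from $(\Delta,t^0)$. This proves Theorem~\ref{Main}, subject to Lemma~\ref{Batch}.

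\section{Proof of Lemma~\ref{Batch}}\label{SecBatch}

The min-plus product of two matrices $P$ and $Q$ has entries $\min_e(P_{ie}+Q_{ej})$. We use two known results.

\begin{theorem}[{Barouch Essayag and Zabokritskiy~\cite[Theorem 1.1]{BZ}}]\label{MinPlus}
The min-plus product of two real $N\times N$ matrices can be computed deterministically in $O(N^{2.9931})$ steps.
\end{theorem}

\begin{theorem}[{Alman and Vassilevska Williams~\cite[Theorem 1]{AV}}]\label{Thin}
Let $N\ge D^{18}$. Given an $N\times D$ and a $D\times N$ integer matrix with entries of absolute value $N^{O(1)}$, any prescribed set of at most $N^2/\sqrt D$ entries of their ordinary product can be computed deterministically in $O(N^2/D^{0.063})$ operations on $O(\log N)$-bit integers.
\end{theorem}

In Theorem~\ref{MinPlus} we may allow entries $\infty$, by replacing them with a large number. We can also find a minimising index for every entry in $O(N^{3-1/300})$ steps. Indeed, split the inner indices into $\lceil N^{1/300}\rceil$ nearly equal ranges, compute one product for each range, and for each entry scan the best range. This suffices since $2.9931<3-2/300$. All min-plus products below are computed with minimising indices, so every value we obtain comes with an arc attaining it.

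The next lemma is the block method for extreme witnesses of a Boolean product~\cite{CKL}, combined in a routine way with Theorem~\ref{Thin}. What matters to us is that the exponent of $D$ is less than $1/2$.

\begin{lemma}\label{First}
Let $b\ge D^{18}$ be a power of two. Given $b$ linear orders and $b$ non-empty subsets of a set of at most $D$ elements, we can find the first element of every subset in every order in $O(b^2D^{0.47})$ steps.
\end{lemma}

\begin{proof}
Let $q$ be the least power of two with $q\ge D^{0.53}$. Cut each order into $q$ intervals of at most $\lceil D/q\rceil$ elements, which defines $q$ prefixes. Take $b/q$ orders at a time. The indicator vectors of their prefixes form a $b\times D$ matrix, and those of the subsets form a $D\times b$ matrix. An entry of the product tells us whether a prefix meets a subset. For all pairs of an order and a subset simultaneously, find the first interval meeting the subset by binary search. Each of the $\log_2q$ stages asks for $b^2/q$ entries, so Theorem~\ref{Thin} applies. Finally scan the intervals found. In total this takes $O(q\log q\cdot b^2/D^{0.063}+b^2\lceil D/q\rceil)=O(b^2D^{0.47})$ steps.
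\end{proof}

By Lemma~\ref{OneStep} we may assume that $\Delta$ is large. Let $b$ be the largest power of two with $b\le\sqrt\Delta$, and put
\[ D=\lfloor b^{1/300}\rfloor,\qquad L=\lceil D^{0.49}\rceil,\qquad M=\lceil n^2/D^{0.51}\rceil . \]
A min-plus product of order $b$ takes $O(b^3/D)$ steps. Since $D^{0.02}=\Theta(\Delta^{4\delta})$, our aim is a total of $\Ot(\Delta n^2/D^{0.02})$ steps.

The plan is to group the entries of each list into pieces which can be handled by matrix products. A given function may force us to treat some entries individually. If there are too many of these, we use that function to regroup them, and this can happen only a few times. The idea of extracting structure from an expensive query is borrowed from Larsen and Williams~\cite{LW}.

Given a function $x$, define $\mu$ by~\eqref{mu} with $X$ the set of all nodes. Let $\prec_x$ be the linear order of the $2n$ full and empty nodes used in the proof of Lemma~\ref{OneStep}. Thus $w^1\prec_xu^0$ if and only if $x(w^1)<\mu(u)$. A full entry $w^1$ and an empty entry $u^0$ of the same list form an {\bf active pair} if $w^1\prec_xu^0$. Only active pairs can contribute less than $\mu(u)$ to $u^0$, and by~\eqref{legal},
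\begin{equation}\label{order}
\text{in an active pair, the full entry comes earlier in the list.}
\end{equation}

Let $N$ be the least power of two with $N\ge2n$, and index the entries of each list by $1,2,\ldots$ in order. For each length $S\in\{b,2b,4b,\ldots,N\}$, cut $\{1,\ldots,N\}$ into consecutive intervals of length $S$. These are the {\bf windows} of the list. Two windows of a list are disjoint or nested, and each list has $O(n/b)$ windows.

At the outset we compute a $3n\times3n$ matrix $W$. It records the lightest arc between each ordered pair of nodes among the arcs of types (a), (b) and (d) and those arcs of type (c) whose two entries share a window of length $b$. Together with the sorting of the lists, this takes $\Ot(bn^2)$ steps.

We maintain a collection of linear orders of the $2n$ full and empty nodes, called {\bf reference orders}. To each entry we assign one reference order and one window containing the entry, which we call {\bf its} order and window. Initially there is one arbitrary reference order, and every entry has the window of length $N$. We will preserve two properties.
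\begin{itemize}
\item[(I)] There are $\Ot(D^{0.51})$ reference orders.
\item[(II)] Fix a list, a reference order and a window length, and consider the entries of the list having this order and this length. Then the order can be cut into $O(n/b)$ intervals so that those entries whose nodes lie in any one interval have at most two different windows.
\end{itemize}
Both hold initially.

Cut each reference order into consecutive {\bf blocks} of $b$ nodes, the last one possibly shorter. Two entries are in the same {\bf piece} if they have the same list, kind (full or empty), order and window, and their nodes lie in the same block of that order. By (II), each choice of a list, an order and a length gives $O(n/b)$ pieces. So by (I) there are
\begin{equation}\label{pieces}
\Ot(D^{0.51}n^2/b)\ \text{ pieces.}
\end{equation}
Independently, make the same construction with {\bf short blocks} of $D$ nodes, and split each resulting class into as few sets of size at most $L$ as possible. We call these sets {\bf parts}. As there are at most $2n^2$ entries, there are
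\begin{equation}\label{parts}
\Ot(D^{0.51}n^2/D+n^2/L)=\Ot(n^2/D^{0.49})\ \text{ parts.}
\end{equation}

We divide the functions into groups of $b$, repeating a function if necessary. An {\bf attempt} on a group begins by forming the pieces and the parts, which takes $\Ot(n^2)$ steps by sorting. It continues as follows.

\smallskip
Step 1: Multiply the $b$ functions by $W$, and compute $\mu$ for each of them by multiplying with a matrix of entries $0$ and $\infty$. These are $O(n^2/b^2)$ min-plus products of order $b$, which take $O(bn^2/D)$ steps. Then sort to obtain the orders $\prec_x$.

\smallskip
Step 2: For each $x$ and each part, find its {\bf leader}. This is its $\prec_x$-first entry if the part is full, and its $\prec_x$-last entry if the part consists of empty entries. For each short block we apply Lemma~\ref{First} to its parts, $b$ at a time, with the orders $\prec_x$ and with their reverses. There are $\Ot(n/D^{0.49})$ short blocks and $b\le n$, so rounding up the number of parts of each block to a multiple of $b$ does not affect~\eqref{parts}. Hence this takes
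\[ \Ot\bigl(b\cdot D^{0.47}\cdot n^2/D^{0.49}\bigr)=\Ot(bn^2/D^{0.02}) \]
steps.

\smallskip
Step 3: For each $x$ in turn we {\bf mark} some entries, in two stages. Only entries whose window is longer than $b$ can be marked. Such an entry, with window $I$, is marked
\begin{itemize}
\item in the first stage if it forms an active pair with an entry whose window is contained in $I$;
\item in the second stage if it forms an active pair with an entry which lies in $I$ and was marked in the first stage.
\end{itemize}
As soon as $M$ different entries have been marked for the same $x$, we stop and say that the attempt {\bf fails}.

To carry out a stage, we compute for every window $I$ the $\prec_x$-first full entry and the $\prec_x$-last empty entry among the partners allowed for $I$. In the first stage these are obtained from the leaders, and in the second from the entries already marked. Each leader or marked entry concerns $O(\log n)$ windows. One comparison now decides whether an entry is to be marked, and a part contains such an entry if and only if its leader is one. We scan only these parts. Each of them contains a marked entry, so we scan at most $M$ parts in a stage. For one $x$ this takes $\Ot(n^2/D^{0.49}+LM)=\Ot(n^2/D^{0.02})$ steps.

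If the attempt fails at $x$, we add $\prec_x$ as a new reference order. Each of the $M$ entries marked for $x$ receives this order, and its window is replaced by the half which contains the entry. We then start a new attempt on the same group.

\begin{lemma}\label{Invariant}
There are $\Ot(D^{0.51})$ failures in total, and properties {\rm(I)} and {\rm(II)} are preserved.
\end{lemma}

\begin{proof}
The window of an entry can be halved $O(\log n)$ times. So there are $O(n^2\log n/M)$ failures over all groups, which also gives (I).

The old reference orders only lose entries, so we need to check (II) only for the new order $\prec_x$. Fix a list and a length $S$. Let $I$ be a window of length $2S$ which was the window of some marked entry. Let $J(I)$ be the interval of $\prec_x$ from the first full entry lying in $I$ to the last empty entry lying in $I$, first and last being taken in $\prec_x$. A marked entry with window $I$ forms an active pair with an entry lying in $I$, and so its node belongs to $J(I)$.

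Suppose that $I'$ is another such window, later in the list than $I$. By~\eqref{order}, every empty entry lying in $I$ precedes in $\prec_x$ every full entry lying in $I'$. So $J(I)$ and $J(I')$ are disjoint. We thus have $O(n/b)$ disjoint intervals of $\prec_x$ containing the nodes of all entries under consideration, and the entries in $J(I)$ receive one of the two halves of $I$. This proves (II).
\end{proof}

If the attempt has not failed, we complete it with three more steps. Define the {\bf value} of a full entry $w^1$ in the list of $v$ as $x(w^1)-c(v)\pi_v(w^1)$.

\smallskip
Step 4: For each $x$ and each full piece, compute the least value of its entries. For a fixed block this is a min-plus product. The first matrix has a row for each $x$ and a column for each node of the block. The second has a column for each full piece of the block, containing $-c(v)\pi_v(w^1)$ at the nodes $w^1$ of the piece, where $v$ is the station of its list, and $\infty$ elsewhere. There are $\Ot(D^{0.51}n/b)$ blocks. So by~\eqref{pieces} we need $\Ot(D^{0.51}n^2/b^2)$ products of order $b$, which take $\Ot(bn^2/D^{0.49})$ steps.

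\smallskip
Step 5: For each $x$ and each list we form a shorter sequence of values and queries. Place the least value of each full piece just after the last index of its window, and the value of each marked full entry at its own index. Place a query for each piece of empty entries just before the first index of its window, and a query for each marked empty entry at its own index. Between two consecutive indices, values go before queries. The {\bf answer} to a query is the least value placed before it. By sorting and sweeping, all answers for one $x$ are found in $\Ot(D^{0.51}n^2/b+M)$ steps.

\smallskip
Step 6: An empty entry $u^0$ in the list of $v$ offers to the node $u^0$ the answer for its piece plus $c(v)\pi_v(u^0)$. If it is marked, it also offers its own answer plus $c(v)\pi_v(u^0)$. The fewer than $M$ offers of the second sort are examined one by one. The least offers of the first sort are found by one min-plus product for each block, with the pieces as inner indices and the nodes as columns. This costs as much as Step~4. For each node we output the least of its offers and of the numbers obtained for it in Step~1, including $\mu(u)$ for $u^0$.

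\begin{lemma}\label{Correct}
An attempt which does not fail relaxes all the functions of its group.
\end{lemma}

\begin{proof}
Every finite offer has the form
\begin{equation}\label{offer}
x(w^1)+c(v)\bigl(\pi_v(u^0)-\pi_v(w^1)\bigr),
\end{equation}
where $w^1$ is earlier than $u^0$ in the list of $v$. By~\eqref{weight}, it comes from an arc of $H$. So no output is too small.

For the converse, in view of Step~1, it is enough to consider an active pair $w^1,u^0$ in the list of $v$ which does not share a window of length $b$. We must show that $u^0$ gets an offer no larger than~\eqref{offer}. This holds if in Step~5 the entry $w^1$ or its piece is placed before a query for the entry $u^0$ or its piece. Let $I$ and $I'$ be the windows of $w^1$ and $u^0$ respectively, and recall~\eqref{order}.

If $I$ and $I'$ are disjoint then $I$ is the earlier one, and we use the two pieces.

Suppose that $I\subseteq I'$. Then $I'$ contains both entries, so it is longer than $b$, and $u^0$ is marked in the first stage. If $u^0$ does not lie in $I$ then it comes after $I$, and we use the piece of $w^1$. If it lies in $I$, then $I$ is longer than $b$ and $w^1$ is marked, at the latest in the second stage. We then use the two entries.

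Finally suppose that $I'\subseteq I$. In the same way, $w^1$ is marked in the first stage. Either it comes before $I'$ and we use the piece of $u^0$, or it lies in $I'$ and $u^0$ is marked as well.
\end{proof}

Every attempt takes $\Ot(bn^2/D^{0.02})$ steps. By Lemma~\ref{Invariant}, the number of attempts is $\lceil\Delta/b\rceil+\Ot(D^{0.51})=\Ot(\Delta/b)$. Including the computation of $W$, the total is
\[ \Ot\bigl(bn^2+\Delta n^2/D^{0.02}\bigr)=\Ot\bigl(\Delta^{1-4\delta}n^2\bigr). \]
This proves Lemma~\ref{Batch} and completes the proof of Theorem~\ref{Main}.

\section{Generalisations}

We close with some remarks on the scope of the two theorems.
\begin{enumerate}
\item Both algorithms compute the whole table $f_j(p)$. Within the same bounds they therefore give the least cost from $s$ to every station, for every number of stops up to $\Delta$.
\item If all the data are integers, Theorem~\ref{Main} also allows prices equal to zero. Replace each price $c(v)$ by $(\Delta U+1)c(v)+1$. The weight of a walk from $s^0$ to $t^0$ with at most $\Delta$ arcs is an integer, and it gets multiplied by $\Delta U+1$ and then increased by at most $\Delta U$. So an optimal walk for the new prices is optimal for the old ones, while $\log C$ is replaced by $O(\log(nC))$.
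\item The proofs of Theorem~\ref{Simple} and Lemma~\ref{Batch} use the triangle inequality but not symmetry. They remain valid for directed distances, provided that each arc in (b) is defined using the distance in its own direction. Theorem~\ref{Main} needs symmetry in Lemma~\ref{Mirror}, and we do not know whether it holds for directed distances.
\item The parameter $C$ enters only through the number of scales $\tau$ in Section~\ref{SecMain}. We leave open whether $\Ot(\Delta^{1-\delta}n^2)$ steps suffice, for some $\delta>0$, with no bound on the real numbers in the input.
\item Both theorems assume that all the distances are given. For a road network which is not complete they have to be computed first, and our bounds do not include this.
\item We have made no attempt to optimise $\delta$.
\end{enumerate}

\end{document}
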